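\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,times,float}
\usepackage[margin=1in]{geometry}
\newfloat{algorithm}{tbp}{lop}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{proof}{\noindent{\it Proof:} }{\hfill\rule{3mm}{3mm}\par\medskip}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}\,}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bR}{\mathbf{R}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bfa}{\mathbf{a}}\newcommand{\bff}{\mathbf{f}}\newcommand{\br}{\mathbf{r}}
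\newcommand{\bv}{\mathbf{v}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\cU}{\mathcal{U}}\newcommand{\cP}{\mathcal{P}}\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\gram}{gram}

\title{\Large\bf Exponential Worst Case Growth for Every\\
Deterministic Sequential Variant of DEIM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Discrete Empirical Interpolation Method (DEIM) reads $k$ orthonormal vectors in $\IR^m$
one at a time and commits to one index after each. Its error constant can be of order $2^k$.
We show that no deterministic rule of this form avoids exponential growth. If $k$ and $m-k$
exceed an absolute constant, every such rule has an input on which its error constant reaches
$1.01^k$ at some rank $j\le k$. The actual error of the induced CUR factorization, and the
growth factor of any deterministic row pivoting strategy that does not look beyond the
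current column, are then also exponential in the worst case. We next let the rule see $b\le k$
vectors at once and take $p\le k$ extra indices. For $m\ge Ck(p+1)$ we determine the
logarithm of the best worst case constant, up to an additive $\cO(\log m)$ and a factor
$\cO(\log\log k)$. The factor is a constant if $b=\cO(p+1)$ or $b\ge(p+1)\log^2k$.
When $b=1$, $p\to\infty$, $p=o(k)$ and $3kp\le m\le k^{\cO(1)}$, the best constant is
$p^{(1+o(1))k/(2p)}$, and a simple algorithm attains it.
\end{abstract}

\section{Introduction}

This paper asks whether a better choice of indices can remove the exponential factor from
the error bound for DEIM~\cite{BMNP,CS}. Sorensen and Embree~\cite{SE} apply DEIM to the
singular vectors of a matrix $\bA$ to select $k$ columns $\bC$ and $k$ rows $\bR$, and prove
\[
  \|\bA-\bC\bU\bR\|\le(\eta_{\rm row}+\eta_{\rm col})\,\sigma_{k+1}.
\]
Here $\eta_{\rm row}=\|\bV(S,:)^{-1}\|$, where $\bV\in\IR^{m\times k}$ holds the leading left
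singular vectors and $S$ is the set of selected rows; $\eta_{\rm col}$ is defined likewise.
They show that $\eta_{\rm row}<\sqrt{mk/3}\,2^k$, and construct a $\bV$ with
$\eta_{\rm row}>2^k/\sqrt8$.

That example defeats one rule, namely to take the largest entry of the current residual.
The appeal of DEIM does not depend on this rule. The method is deterministic, it never
revises an index, and it picks the $j$th index before it needs the $(j+1)$st singular vector,
so the rank can be chosen afterwards. We prove that these three properties alone force
exponential growth. For $k\ge10^6$ and $m\ge k+10^6$, every rule that has them admits an
input with
\[
   \max_{j\le k}\eta_j\ \ge\ 1.01^k,
\]
where $\eta_j$ is the error constant at rank $j$ (Theorem~\ref{thm:exp}). The rule may use
all earlier vectors and any amount of computation.

Two remedies suggest themselves. One can treat $b$ vectors together, as proposed in a
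footnote of~\cite{SE} and developed in~\cite{GH}. One can also select $p$ more indices than
vectors~\cite{PDG}. For $b,p\le k$ and $m\ge Ck(p+1)$, Theorem~\ref{thm:trade} shows that the
best worst case constant of a deterministic rule with both allowances has logarithm of order
\[
   \frac{k}{b+p}\,\log\Big(2+\frac{p+1}{b}+\frac{b}{p+1}\Big),
\]
up to an additive $\cO(\log m)$. The exception is the range $1\ll b/(p+1)<\log^2k$, where
our bounds can differ by a factor $\cO(\log\log k)$.

All matrices are real and arithmetic is exact. We write $\|\cdot\|$ for the 2-norm,
$\|\cdot\|_F$ for the Frobenius norm, and $\bF(J,:)$ for the rows of $\bF$ indexed by the set
$J$. Logarithms are natural, and $c$ and $C$ denote positive absolute constants.

The earlier lower bounds known to us concern particular rules: partial
pivoting~\cite{Wil}, the continuous empirical interpolation method~\cite{MNPP}, and DEIM
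itself~\cite{SE}. If all $k$ vectors are known in advance and only rank $k$ matters,
maximizing volume gives the constant $\sqrt{1+k(m-k)}$~\cite{GTZ}; see~\cite{CK,DG} for
practical methods in that setting. Shah and Urschel~\cite{SU} recently used nested volume
sampling to show that every nonsingular matrix has a row ordering with polynomial growth.
Our theorem implies that no deterministic rule can find such an ordering column by column.
Among upper bounds, the closest are the growth bound $(1+\cO(b))^{m/b}$ for panel rank
revealing pivoting~\cite{KDGG} and the multistage analysis of Grigori and Xue~\cite{GX}, in
which a random block of $b$ indices multiplies an expected squared error by at most $b+1$.
Our results show that exponents of this order cannot be improved by any deterministic rule
once $b\ge\log^2k$.

Section~\ref{sec:rules} defines the rules under study, and Section~\ref{sec:vol} gives an
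algorithm and the upper bounds. The central argument is in Section~\ref{sec:growth}. It was
suggested by the exponential ill conditioning of random triangular matrices~\cite{VT}, but
it must succeed when an opponent chooses the order of the rows. Section~\ref{sec:look} adds
lookahead, and Section~\ref{sec:apps} returns to CUR factorizations and Gaussian elimination.

\section{Sequential Selection Rules}\label{sec:rules}

For a subspace $\cU\ne\{\mathbf 0\}$ and an index set $S$, put
\[
   \eta(\cU,S)\equiv\sup_{\mathbf 0\ne\bff\in\cU}\frac{\|\bff\|}{\|\bff(S)\|}\in[1,\infty].
\]
If $\cU$ has the orthonormal basis $\bV$ and $\bV(S,:)$ is invertible, this equals
$\|\bV(S,:)^{-1}\|$. Whenever the columns of $\bF$ lie in $\cU$ and
$\eta(\cU,S)\le\Lambda<\infty$,
\begin{equation}\label{eq:loewner}
   \bF^T\bF\preceq\Lambda^2\,\bF(S,:)^T\bF(S,:).
\end{equation}

\begin{definition}
Fix $m>k$, $1\le b\le k$ and $p\ge0$. A \emph{$(b,p)$-rule} assigns to each matrix
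$\bV=[\bv_1,\ldots,\bv_k]\in\IR^{m\times k}$ with orthonormal columns a chain of index sets
$S_1\subseteq\cdots\subseteq S_k$, such that $|S_j|\le j+p$ and $S_j$ depends only on the
vectors $\bv_i$ with $i\le j+b-1$. Its \emph{error constants} are
$\eta_j\equiv\eta(\Ran(\bV(:,1\!:\!j)),S_j)$.
\end{definition}

DEIM is a $(1,0)$-rule. The quantity we wish to determine is
\[
   \Gamma(m,k,b,p)\equiv\inf_{(b,p)\text{-rules}}\ \sup_{\bV}\ \max_{j\le k}\ \eta_j .
\]
Lower bounds for $\Gamma$ also cover procedures that keep exactly $j$ indices at rank $j$ but
withdraw up to $p$ indices in total, since retaining those indices cannot increase $\eta_j$.

Suppose that $|S|=\dim\cU<m$ and $\eta(\cU,S)$ is finite. Let $\cP$ be the interpolatory
projector, which sends a vector to the member of $\cU$ that agrees with it on $S$, and let
$\bE\equiv\bI-\cP$. A nontrivial projector and its complement have equal norms~\cite{Szy}, so
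\[
   \eta(\cU,S)=\|\cP\|=\|\bE\|.
\]
For $S=\emptyset$ we take $\bE=\bI$. Now enlarge $\cU$ to $\cU'$ by adding $\beta$ dimensions.
Let $\bZ\in\IR^{m\times\beta}$ be an orthonormal basis for the residual space $\bE\,\cU'$,
whose members vanish on $S$. If $\bZ(P,:)$ is invertible, the error projector for
$(\cU',S\cup P)$ is
\begin{equation}\label{eq:update}
   \bE_P=\bE-\bZ\,\bZ(P,:)^{-1}\bE(P,:).
\end{equation}
Indeed, this matrix annihilates $\cU'$ and fixes every vector that vanishes on $S\cup P$.

\section{Volume Based Selection}\label{sec:vol}

Let $\phi_q(\bE)$ be the sum of the squares of all $q\times q$ minors of $\bE$. Equivalently,
it is the $q$th elementary symmetric function of the squared singular values, so
$\phi_1(\bE)=\|\bE\|_F^2$. The case $q=1$ of the next lemma is the familiar volume sampling
estimate~\cite{CK,DRVW,GX}.

\begin{lemma}\label{lem:vol}
Draw the $\beta$-element set $P$ with probability $\det\bZ(P,:)^2$. Then for $q\ge1$,
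\[
  \Ex\phi_q(\bE_P)\le\binom{\beta+q}{q}\phi_q\big((\bI-\bZ\bZ^T)\bE\big)
  \le\binom{\beta+q}{q}\phi_q(\bE).
\]
\end{lemma}
\begin{proof}
Fix a set $K$ of $q$ columns and put $\bM=[\bZ,\ \bE(:,K)]$. The rows of $\bE_P$ indexed by
$P$ are zero. For a set $J$ of $q$ other rows, the Schur complement formula gives
\[
   \det\bZ(P,:)\,\det\bE_P(J,K)=\pm\det\bM(P\cup J,:).
\]
Square this and sum over $P$ and $J$. Each union occurs at most $\binom{\beta+q}{q}$ times, so
by the Cauchy--Binet formula the sum is at most $\binom{\beta+q}{q}\det(\bM^T\bM)$. The last
determinant is the Gram determinant of $(\bI-\bZ\bZ^T)\bE(:,K)$. Summing over $K$ proves the
first inequality. The second holds because an orthogonal projection increases no singular
value.
\end{proof}

Algorithm~\ref{alg} monitors $\phi_q$, where $q-1$ is the number of extra indices still
available. When $\|\bE\|$ becomes too large, it adds the offending direction to the
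interpolation space and spends one extra index on it.

\begin{algorithm}[ht]
\begin{center}
\fbox{\begin{minipage}{0.86\textwidth}
\begin{tabbing}
\quad\=\qquad\=\qquad\=\kill
{\bf Input:} orthonormal $\bv_1,\ldots,\bv_k\in\IR^m$, and $p\ge0$\\
{\bf Output:} index sets $S_1\subseteq\cdots\subseteq S_k$\\[5pt]
\>$\bE=\bI$;\ \ $S=\emptyset$;\ \ $q=p+1$;\ \ $\Lambda=\sqrt m\,(p+2)^{k/(2p+2)}$\\
\>{\bf for} $j=1,\ldots,k$\\
\>\>{\bf if} $\bE\bv_j\ne\mathbf 0$, {\sc Pivot}$(\bE\bv_j)$\\
\>\>{\bf while} $\|\bE\|>\Lambda$\\
\>\>\>$q=q-1$;\ \ {\sc Pivot}(a dominant left singular vector of $\bE$)\\
\>\>$S_j=S$\\[5pt]
{\sc Pivot}$(\br)$:\\
\>choose $x$ with $\br(x)\ne0$ to minimize $\phi_q\big(\bE-\br\,\bE(x,:)/\br(x)\big)$\\
\>$\bE=\bE-\br\,\bE(x,:)/\br(x)$;\ \ $S=S\cup\{x\}$
\end{tabbing}
\end{minipage}}
\end{center}
\vspace*{-10pt}
\caption{Volume based sequential selection with at most $p$ extra indices.}\label{alg}
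\end{algorithm}

For $b>1$ we also need a theorem of Lyons~\cite[Thm.~6.2]{Lyo}: the distributions
$P\mapsto\det\bZ(P,:)^2$ of two nested subspaces are stochastically ordered. Hence, by
Strassen's theorem, the distributions of a chain of subspaces have a coupling in which the
sets are nested. We use this coupling much as Shah and Urschel~\cite{SU} do.

\begin{theorem}\label{thm:upper}
Let $m>k+p$. Algorithm~\ref{alg} is a $(1,p)$-rule, and for all $j\le k$,
\[
   \eta_j\le\sqrt m\,(p+2)^{k/(2p+2)}.
\]
For $1\le b\le k$ there is a $(b,p)$-rule such that, for all $j\le k$,
\[
   \eta_j\le3km\binom{b+p+1}{b}^{\lceil k/b\rceil/(2p+2)}.
\]
\end{theorem}
\begin{proof}
The interpolation space after step $j$ contains $\bv_1,\ldots,\bv_j$, so
$\eta_j\le\|\bE\|\le\Lambda$. We must show that at most $p$ extra pivots occur. By
Lemma~\ref{lem:vol}, an ordinary pivot multiplies $\phi_q$ by at most $p+2$, so these pivots
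contribute at most $M=(p+2)^k$ in total. In an extra pivot, $\br\in\Ran(\bE)$ is its own
residual, and projecting out $\br$ deletes the largest singular value of $\bE$. Thus, as $q$
drops to $q-1$, the new projector $\bE'$ satisfies
\[
   \phi_{q-1}(\bE')\le q\,\phi_{q-1}\big((\bI-\br\br^T)\bE\big)
   \le q\,\phi_q(\bE)/\|\bE\|^2\le q\,\phi_q(\bE)/\Lambda^2 .
\]
Initially $\phi_{p+1}(\bI)=\binom{m}{p+1}$. Therefore, at any time when $q=1$,
\begin{equation}\label{eq:budget}
   \|\bE\|^2\le\phi_1(\bE)\le m^{p+1}M/\Lambda^{2p}.
\end{equation}
Since $\Lambda^{2p+2}=m^{p+1}M$, the right side is $\Lambda^2$, and no further extra pivot
is made.

For general $b$, put $B=\binom{b+p+1}{b}$ and $M=e\,B^{\lceil k/b\rceil}$, and again define
$\Lambda$ by $\Lambda^{2p+2}=m^{p+1}M$. Process the vectors in consecutive groups of $b$ (the
last may be shorter), running the {\bf while} loop after each group. A group of size $b'$
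gives nested residual spaces, the $i$th of dimension at most $i$. Couple their random sets as
$P_1\subseteq\cdots\subseteq P_{b'}$. By Lemma~\ref{lem:vol}, some such chain has
\[
  \frac{\phi_q(\bE_{P_{b'}})}{B\,\phi_q(\bE)}
  +\frac1k\sum_{i<b'}\frac{\phi_1(\bE_{P_i})}{b\,\phi_1(\bE)}\ \le\ 1+\frac{b'-1}{k}.
\]
(The denominators are positive, because $m>k+p$ gives ${\rm rank}(\bE)\ge q$.) Select the
first such chain in a fixed enumeration. The groups then multiply $\phi_q$ by at most $M$ in
total, so~(\ref{eq:budget}) still applies. At the end of a group $\eta_j\le\Lambda$, while
inside a group $\eta_j^2\le2kb\,\phi_1(\bE)\le2k^2m\Lambda^2$. Since
$\Lambda\le\sqrt{em}\,B^{\lceil k/b\rceil/(2p+2)}$, the bound follows.
\end{proof}

Algorithm~\ref{alg} needs only polynomially many singular value decompositions. For $p=0$ its
bound is $\sqrt m\,2^{k/2}$, compared with $\sqrt{mk/3}\,2^k$ for DEIM; this case is a
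derandomization of the kind of estimate found in~\cite{GX}. We make no claim about the cost of
the rule for $b>1$.

\section{Growth for Every Rule}\label{sec:growth}

A deterministic rule can be simulated while its input is being built. We therefore phrase
the lower bounds as a game with parameters $(n,\beta,T,s)$. In each of $T$ rounds an
\emph{adversary} presents $\beta$ vectors in $\IR^n$, so that the span $\cU_t$ of all vectors
from the first $t$ rounds has dimension $\beta t$. A \emph{selector} replies with a set
$S_t\supseteq S_{t-1}$ of at most $\beta t+s$ indices. The \emph{score} is
\[
   \Lambda\equiv\max_{t\le T}\eta(\cU_t,S_t).
\]
Once the score is infinite, the adversary may continue arbitrarily. The Gram--Schmidt process
is sequential and preserves the spans $\cU_t$. Hence any score that the adversary can force in
the game $(n,1,k,p)$ is a lower bound for every $(1,p)$-rule with $m\ge n$: simply pad the
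vectors with zeros.

\medskip
\noindent{\bf A Growth Example:}
With exponentially many rows, the adversary has an easy strategy. Let $m\ge2^k$ and $p=0$.
First present the vector $\bff$ of ones. Then mark at least $m/2$ unselected rows, their number
being a multiple of $2^{k-1}$. In each later round present the vector $\br$ that equals $1$ on
half of the marked rows, $-1$ on the other half, and zero elsewhere. To keep the score finite,
the selector must take a marked row. Subtract from $\bff$ the multiple of $\br$ that makes
$\bff$ vanish there. This zeros $\bff$ on one half, which we unmark, and doubles it on the
other. At the end $\|\bff(S_k)\|=1$, so
\[
   \eta_k\ge\|\bff\|\ge\tfrac12\sqrt m\,2^{k/2}.
\]
In this range, Algorithm~\ref{alg} is optimal to within a factor of two.

\medskip
This example loses half of its rows in every round, so its growth is only polynomial in $m$.
To lose just one row per round, we follow $d$ vectors at once, and measure their size by a
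geometric mean of minors. For $\bF\in\IR^{n\times d}$ and a set $X$ of rows, let
\[
   D(\bF,X)\equiv\text{the average of $\log|\det\bF(J,:)|$ over all $J\subseteq X$ with $|J|=d$}.
\]
The next lemma scales the entries of a random vector so that every possible pivot increases
$D$. Define
\[
   g_d\equiv\tfrac12\log(d/2)-1.07,
\]
and note that $g_{40}>0.4278$ and that $g_d\ge\frac19\log d$ for $d\ge40$. Call an integer
$\nu\ge3$ \emph{$d$-large} if $\nu\ge1000\,d\log\nu$. Every greater integer is then $d$-large.

We shall use Ball's theorem~\cite{Bal} that hyperplane sections of the unit cube have volume
at most $\sqrt2$. It says that if the $\xi_i$ are independent and uniform on $[-1,1]$ and
$\sum_{i\ge1} a_i^2=1$, then $Y=a_0+\sum_{i\ge1} a_i\xi_i$ has density at most $1/\sqrt2$.
Comparison with the uniform law on $[-1/\sqrt2,1/\sqrt2\,]$ gives
\begin{equation}\label{eq:ball}
   \Ex|Y|^{-1/10}\le\tfrac{10}{9}\,2^{1/20},\qquad \Ex\log|Y|\ge-2 .
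\end{equation}

\begin{lemma}\label{lem:step}
Suppose that $\nu=|X|$ is $d$-large and $D(\bF,X)$ is finite. There is a vector $\br$, with
support exactly $X$, such that for \emph{every} $y\in X$ the matrix
$\bF_y\equiv\bF-\br\,\bF(y,:)/\br(y)$ satisfies
\[
   D(\bF_y,X\setminus\{y\})\ge D(\bF,X)+g_d .
\]
\end{lemma}
\begin{proof}
Write $D=D(\bF,X)$, and let $D_x$ be the same average taken only over the sets $J$ that
contain $x$. Then $\sum_{x\in X}D_x=\nu D$. For $x\in X$ put
\[
   \omega_x=\exp\Big(\frac{\nu-1}{\nu}D_x\Big),\qquad \br(x)=\omega_x\xi_x,
\]
where the $\xi_x$ are independent and uniform on $[-1,1]$.

Fix $y\in X$ and a $d$-element set $J\subseteq X\setminus\{y\}$. For $x\in J$, let $J_x$ be the
list $J$ with $x$ replaced by $y$, and put $\bfa_J(x)=\omega_x\det\bF(J_x,:)$. Since the
determinant is alternating and linear in each row,
\[
   \det\bF_y(J,:)=\frac{\|\bfa_J\|}{\br(y)}\,Y_J,\qquad
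   Y_J\equiv\frac{\br(y)\det\bF(J,:)-\sum_{x\in J}\bfa_J(x)\xi_x}{\|\bfa_J\|}.
\]
The arithmetic--geometric mean inequality gives
\[
   \log\|\bfa_J\|\ge\tfrac12\log d+\frac1d\sum_{x\in J}\big(\log\omega_x+\log|\det\bF(J_x,:)|\big).
\]
Now average over $J$. If $x$ is a random member of a random $J$, then $x$ is uniform in
$X\setminus\{y\}$, and $J_x$ is uniform among the $d$-element sets that contain $y$. Thus
$\log\omega_x$ has mean $D-D_y/\nu$, and $\log|\det\bF(J_x,:)|$ has mean $D_y$. These two means
add up to exactly $D+\log\omega_y$. Since $|\br(y)|\le\omega_y$, the dependence on $\omega_y$
cancels:
\begin{equation}\label{eq:cancel}
   D(\bF_y,X\setminus\{y\})\ge D+\tfrac12\log d+L_y,
\end{equation}
where $L_y$ is the average of $\log|Y_J|$ over $J$.

We bound $L_y$ by Hoeffding's method for $U$-statistics~\cite{Hoe}. Let
$h=\lfloor(\nu-1)/d\rfloor\ge900\log\nu$. Then $hL_y$ is the average, over all families of $h$
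disjoint sets $J$, of the sum of $\log|Y_J|$ over the family. Given $\xi_y$, the variables $Y_J$
in one family are independent and satisfy~(\ref{eq:ball}). By convexity of the exponential,
\[
   \Ex\exp(-hL_y/10)\le\big(\tfrac{10}{9}\,2^{1/20}\big)^h .
\]
Markov's inequality now yields
\[
   \Pr\{L_y<-\tfrac12\log2-1.07\}\le\big(\tfrac{10}{9}\,e^{-0.107}\big)^h
   \le e^{-0.0016h}<1/\nu .
\]
So some choice of nonzero $\xi_x$ avoids this event for all $y\in X$, and~(\ref{eq:cancel})
completes the proof.
\end{proof}

Lemma~\ref{lem:step} assumes nothing about $\bF$ except that its minors on $X$ are nonzero, and
it preserves that property. It can therefore be repeated. It remains to limit what the extra
indices can accomplish.

\begin{lemma}\label{lem:game1}
Let $40\le d\le T$, and suppose that $\nu=n-T-s$ is $d$-large. In the game $(n,1,T,s)$ the
adversary can force
\[
  \log\Lambda\ \ge\ \Big(1-\frac{d(d+s)}{\nu}\Big)\frac{(T-d)\,g_d}{d+s}-\tfrac12\log n-2 .
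\]
\end{lemma}
\begin{proof}
Let $\bF\in\IR^{n\times d}$ have independent entries, uniform on $[-1,1]$. Each
$|\det\bF(J,:)|$ is the product of the distances of its rows from the span of the preceding
rows, so $\Ex\log|\det\bF(J,:)|\ge-2d$ by~(\ref{eq:ball}). Fix a realization with
$D(\bF,\{1,\ldots,n\})\ge-2d$, and present its columns in the first $d$ rounds.

In round $t>d$, let $X$ be the complement of $S_{t-1}$, and present the vector $\br$ of
Lemma~\ref{lem:step}. We may assume that the score stays finite. Since $\br\ne\mathbf 0$
vanishes on $S_{t-1}$, it lies outside $\cU_{t-1}$, and the selector must add at least one
index. Let $y$ be an added index with the largest $|\br(y)|$, call the other added indices
\emph{surplus}, and replace $\bF$ by $\bF_y$. There are at most $s$ surplus indices in the
whole game. At the end of round $t$, the columns of $\bF$ lie in $\cU_t$.

We first bound the minors of $\bF$ from above. Let $\bH_t=\bF(S_t,:)^T\bF(S_t,:)$ at the end of
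round $t\ge d$. It is positive definite by~(\ref{eq:loewner}), and $\det\bH_d\le n^d$ by
Hadamard's inequality. The update leaves the rows in $S_{t-1}$ unchanged and makes row $y$
zero, so only surplus rows change $\bH_t$. Before the update, (\ref{eq:loewner}) shows that
every row of $\bF\bH_{t-1}^{-1/2}$ has norm at most $\Lambda$. After it, the surplus rows of
this matrix have norm at most $2\Lambda$, by the choice of $y$. Each surplus row therefore
multiplies the determinant by at most $1+4\Lambda^2\le5\Lambda^2$. Using~(\ref{eq:loewner})
once more,
\[
   \det(\bF^T\bF)\le\Lambda^{2d}\det\bH_t\le\Lambda^{2d}\,n^d\,(5\Lambda^2)^s .
\]
Hence at the end of every round $t\ge d$, all $d\times d$ minors satisfy
\[
   \log|\det\bF(J,:)|\le W\equiv(d+s)\log\Lambda+\tfrac d2\log n+s .
\]

Now follow the deficit $W-D(\bF,X)$ as the set $X$ of unselected rows shrinks. It is an average
of nonnegative numbers, and it starts at no more than $W+2d$. Each of the $T-d$ updates removes
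its pivot from $X$ and lowers the deficit by at least $g_d$. At most $d+s$ other rows are ever
removed, namely those in $S_d$ and the surplus rows. By nonnegativity, removing one of them
multiplies the deficit by at most
\[
   \binom{|X|}{d}\Big/\binom{|X|-1}{d}\le(1-d/\nu)^{-1}.
\]
The final deficit is nonnegative, so
\[
   W+2d\ \ge\ (1-d/\nu)^{d+s}(T-d)\,g_d\ \ge\ \big(1-d(d+s)/\nu\big)(T-d)\,g_d .
\]
Dividing by $d+s$ gives the result.
\end{proof}

\begin{theorem}\label{thm:exp}
Let $k\ge10^6$ and $m\ge k+10^6$. For every $(1,0)$-rule there is a matrix
$\bV\in\IR^{m\times k}$ with orthonormal columns such that
\[
   \max_{j\le k}\eta_j\ge e^{0.0106\,k}>1.01^k .
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:game1} with $d=40$, $s=0$, $T=k$ and $\nu=10^6$, which is $40$-large. This
gives $\log\Lambda\ge0.01067\,(k-40)-\frac12\log(2k)-2\ge0.0106\,k$.
\end{proof}

The per-round gain $g_d$ is asymptotic to $\frac12\log d$, which matches the loss permitted by
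Lemma~\ref{lem:vol} for $\beta=1$. With many extra indices, the two bounds therefore agree even
in the leading constant.

\begin{theorem}\label{thm:sharp}
Let $k\to\infty$ and $p\to\infty$ with $p=o(k)$ and $3kp\le m\le k^{\cO(1)}$. Then
\[
   \log\Gamma(m,k,1,p)=(1+o(1))\,\frac{k\log p}{2p},
\]
and Algorithm~\ref{alg} attains this value.
\end{theorem}
\begin{proof}
We have $\log m=o(k\log p/p)$, as one sees by treating $p\le\sqrt k$ and $p>\sqrt k$
separately. The upper bound thus follows from Theorem~\ref{thm:upper}. For the lower bound,
apply Lemma~\ref{lem:game1} with $T=k$, $s=p$, $d=\lceil p/\log p\rceil$ and $\nu=kp$.
Eventually $\nu$ is $d$-large, and we have $d(d+s)/\nu\to0$, $T-d\sim k$, $d+s\sim p$ and
$g_d\sim\frac12\log p$.
\end{proof}

\section{Lookahead and Oversampling}\label{sec:look}

When many vectors arrive in one round, the adversary can gain a power of the block size in
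that round. Gaussian vectors suffice for this. For a tall matrix $\bM$, write
$\gram\bM\equiv\det(\bM^T\bM)$.

\begin{lemma}\label{lem:game2}
Let $n\ge\beta(T+1)$. In the game $(n,\beta,T,0)$ the adversary can force
\[
   \Lambda\ge\frac{1}{\sqrt n}\Big(\frac{\beta}{10^7\log n}\Big)^{T/4}.
\]
\end{lemma}
\begin{proof}
We may assume that $\beta>10^7\log n$. Put $d=\lceil\sqrt{\beta\log n}\,\rceil$, so that
$d\le2\sqrt{\beta\log n}\le\beta/4$. Let $\bG$ be a $\beta\times\beta$ standard Gaussian matrix,
and let $\bB,\bM\in\IR^{\beta\times d}$ be fixed, with $\bM$ of full rank. We claim that each of
the inequalities
\begin{align}
   \gram(\bG^{-1}\bM)&\ge(16d)^{-d}\gram\bM,\label{eq:g1}\\
   \gram(\bB-\bG\bM)&\ge(\beta/81)^d\gram\bM\label{eq:g2}
\end{align}
fails with probability at most $e^{-3d^2}\le n^{-3\beta}$.

By a change of basis on the right and rotational invariance, we may take $\bM$ to be the last
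$d$ columns of the identity. Then $\bM^T(\bG\bG^T)^{-1}\bM$ is the inverse of the Gram matrix of
the last $d$ rows of $\bG$, after they are projected orthogonally to the other rows. So
$\gram(\bG^{-1}\bM)$ is distributed as $(\det\bG_0)^{-2}$, where $\bG_0$ is $d\times d$ and
Gaussian. Now $(\det\bG_0)^2\le(\|\bG_0\|_F^2/d)^d$, and by Gaussian concentration
$\|\bG_0\|_F>4d$ has probability at most $e^{-9d^2/2}$. This proves the claim
for~(\ref{eq:g1}).

Next, $\gram(\bB-\bG\bM)$ is the product of the squared distances of $d$ independent shifted
Gaussian columns from the span of the preceding columns. Given those columns, each factor
stochastically dominates a $\chi^2$ variable with $\ell=\beta-d$ degrees of freedom, and
\[
   \Ex(\chi^2_\ell)^{-d}=\prod_{i=1}^d(\ell-2i)^{-1}\le(\beta/4)^{-d}.
\]
Thus $\Ex\gram(\bB-\bG\bM)^{-d}\le(\beta/4)^{-d^2}$. Since $4e^3<81$, Markov's inequality
proves the claim for~(\ref{eq:g2}).

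The adversary maintains $\bF\in\IR^{n\times d}$ with columns in $\cU_t$. Let $\mu$ be the
minimum of $\gram\bF(P,:)$ over all sets $P$ of $\beta$ unselected rows. In round one, present
$\beta$ Gaussian vectors, and let $\bF$ consist of the first $d$. By~(\ref{eq:g2}) with
$\bB=\mathbf 0$, a union bound and Markov's inequality, some realization has
$\mu\ge(\beta/81)^d$ and $\|\bF\|_F^2\le2nd$. The latter gives $\gram\bF(S_1,:)\le(2n)^d$.

In a later round, present the columns of $\bZ\in\IR^{n\times\beta}$, which is zero on the
selected rows and Gaussian on the others. If the score stays finite, the selector adds a set
$P$ of exactly $\beta$ rows. Replace $\bF$ by $\bF-\bZ\,\bZ(P,:)^{-1}\bF(P,:)$. For fixed
disjoint $\beta$-element sets $P$ and $P'$ of unselected rows, apply~(\ref{eq:g1}) to
$\bZ(P,:)$, and then~(\ref{eq:g2}) to the independent matrix $\bZ(P',:)$. There are at most
$n^{2\beta}$ such pairs. Hence some realization of $\bZ$ multiplies $\mu$ by at least
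$(\beta/(1296d))^d$, whichever $P$ is chosen.

At the end, $\bF$ is unchanged on $S_1$ and zero on $S_T\setminus S_1$. By~(\ref{eq:loewner}),
\[
   \Lambda^{2d}(2n)^d\ \ge\ \gram\bF\ \ge\ \mu\ \ge\
   \Big(\frac{\beta}{81}\Big)^d\Big(\frac{\beta}{1296d}\Big)^{d(T-1)} .
\]
Therefore $\Lambda^2\ge n^{-1}(\beta/(1296d))^T$, and $d\le2\sqrt{\beta\log n}$ gives the result.
\end{proof}

To confront a rule that looks ahead, we play several games on disjoint groups of rows, and
separate the rounds by coordinate vectors.

\begin{lemma}\label{lem:sum}
Suppose that the adversary can force a score of at least $\Lambda_0$ in the game
$(n,\beta,T,s)$, where $s=\lfloor p/N\rfloor$ and $N$ is a positive integer. If
$T(N\beta+b-1)\le k$ and $m\ge Nn+k$, then every $(b,p)$-rule has an input with
$\max_{j\le k}\eta_j\ge\Lambda_0$.
\end{lemma}
\begin{proof}
Set aside $N$ groups of $n$ rows, and $k$ spare rows. In each round, list the $\beta$ vectors
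of the adversary in every group, followed by $b-1$ coordinate vectors of unused spare rows.
Give the list to the rule after Gram--Schmidt orthonormalization. If $j_t$ is the position of
the last group vector of round $t$, then $S_{j_t}$ is determined by the first $t$ rounds. Its
intersection with a group serves as the reply in that group's game. If a reply has more than
$\beta t+s$ indices, retire that group, and use fresh spare coordinate vectors in place of its
later vectors. After round $T$, complete the list with spare coordinate vectors.

Suppose that all $\eta_j$ are finite. At position $j_T$, the span is a direct sum over the
groups and the spare rows. Each summand must contain at least as many selected indices as its
dimension, and a retired group contains at least $s+1$ more. Since $N(s+1)>p$, some group never
retires. Its game is played legally, so its score is at least $\Lambda_0$, and this score is at
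most $\max_t\eta_{j_t}$.
\end{proof}

\begin{theorem}\label{thm:trade}
There are absolute constants $c,C>0$ such that, for $k\ge3$, $1\le b\le k$, $0\le p\le k$ and
$m\ge Ck(p+1)$,
\begin{align*}
  \log\Gamma(m,k,b,p)&\ \ge\ \frac{ck}{b+p}
     \log\Big(2+\frac{p+1}{b}+\frac{b}{(p+1)\log k}\Big)-C\log k,\\
  \log\Gamma(m,k,b,p)&\ \le\ \frac{Ck}{b+p}
     \log\Big(2+\frac{p+1}{b}+\frac{b}{p+1}\Big)+C\log m .
\end{align*}
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}, using $\lceil k/b\rceil\le2k/b$ and
$\log\binom{u+w}{u}\le u\,(1+\log(1+w/u))$, where $u\le w$ are the numbers $b$ and $p+1$.

For the lower bound, put $T=\lfloor k/(2b)\rfloor$. First apply Lemmas~\ref{lem:game1}
and~\ref{lem:sum} with
\[
   N=b,\quad \beta=1,\quad s=\lfloor p/b\rfloor,\quad d=s+40,\quad n=T+s+1000d^2 .
\]
Here $1000d^2$ is $d$-large and $Nn+k\le Ck(p+1)$. Since $g_d\ge\frac19\log d$,
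\[
   \log\Gamma\ge\frac{(T-d)\log d}{36\,d}-C\log k,
\]
which is also trivially true when $T<d$. Because $bd\le40(b+p)$ and $d\ge2+(p+1)/b$, we obtain
\begin{equation}\label{eq:case1}
   \log\Gamma\ge\frac{ck}{b+p}\log\Big(2+\frac{p+1}{b}\Big)-C\log k .
\end{equation}

Let $z=b/((p+1)\log k)$. If $z\le10^{16}$, then~(\ref{eq:case1}) implies the theorem with a
smaller $c$. Otherwise, apply Lemmas~\ref{lem:game2} and~\ref{lem:sum} with
\[
   N=p+1,\quad \beta=\lfloor b/(p+1)\rfloor,\quad s=0,\quad n=2k .
\]
Then $\beta/(10^7\log n)\ge z/(4\cdot10^7)\ge\sqrt z$, so
$\log\Gamma\ge\frac T8\log z-\log k$; this too is trivial when $T=0$. Since $p+1\le b$ and
$z\le k$, this is the required bound.
\end{proof}

\subsection{Interpretation of the bounds}

Suppose that $Ck^2\le m\le k^{\cO(1)}$, and that we want error constants polynomial in $k$.
Theorem~\ref{thm:trade} shows that oversampling alone requires $p=\Omega(k)$, and that
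lookahead alone requires $b=\Omega(k)$. The two devices are more effective together: the choice
$b=p=\lceil k/\log k\rceil$ suffices, and $b+p=\Omega(k/\log k)$ is necessary.

Determinism is essential. In the coupling of Lyons, the transition from $S_{j-1}$ to $S_j$ can
be chosen using only $\bv_1,\ldots,\bv_j$. This defines a randomized sequential rule without
extra indices, and Lemma~\ref{lem:vol} with $\bE=\bI$ gives $\Ex\eta_j^2\le(j+1)m$ for every
fixed input; compare~\cite{SU}. Theorem~\ref{thm:exp} thus separates deterministic from
randomized sequential selection by an exponential factor.

\section{Consequences for CUR and Gaussian Elimination}\label{sec:apps}

In~\cite{SE} the error constant enters only through an upper bound. For a rule that chooses
rows from the left singular vectors alone, it also determines the worst actual error.

\begin{theorem}\label{thm:cur}
Suppose that a $(b,p)$-rule has $\eta_j\ge\eta$ on the input $\bV$, where $2\le\eta<\infty$.
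Then there is a matrix $\bA\in\IR^{m\times m}$ with distinct singular values and leading left
singular vectors $\bV$ such that, for $\bR=\bA(S_j,:)$ and all matrices $\bC$ and $\bU$ of
compatible sizes,
\[
   \|\bA-\bC\bU\bR\|\ge\frac{\eta-1}{4}\,\sigma_{j+1}.
\]
In the setting of Theorem~\ref{thm:exp}, this occurs for some $j\le k$ with $\eta=1.01^k$.
\end{theorem}
\begin{proof}
Complete $\bV$ to an orthogonal matrix, and obtain $\bA$ by scaling its columns by numbers
\[
   \sigma_1>\cdots>\sigma_j>\eta\ge2>\sigma_{j+1}>\cdots>\sigma_m\ge1 .
\]
Put $\bX=\bC\bU$, $\bN=\bI-\bX\,\bI(S_j,:)$ and $\rho=\|\bN\bA\|=\|\bA-\bC\bU\bR\|$. Since
$\sigma_m\ge1$, we have $\|\bN\|\le\rho$, and hence $\|\bX\|\le1+\rho$. Choose a unit vector
$\bff\in\Ran(\bV(:,1\!:\!j))$ with $\|\bff(S_j)\|\le1/\eta$. It can be written as
$\bff=\bA\bz$ with $\|\bz\|\le1/\eta$, so
\[
   1=\|\bN\bA\bz+\bX\bff(S_j)\|\le(2\rho+1)/\eta .
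\]
Thus $\rho\ge(\eta-1)/2$, while $\sigma_{j+1}<2$.
\end{proof}

As observed in~\cite{SE}, DEIM selects the same indices as partial pivoting. Say that a row
pivoting strategy has \emph{window} $b$ if its $j$th pivot row is a function of the first
$j+b-1$ columns of the input. Partial pivoting has window one, and a deterministic method that
picks rows from panels of width $b$ has window $b$. The growth factor is the largest magnitude
of an entry in any Schur complement, divided by the largest magnitude of an entry of the input.
We count a zero pivot as infinite growth.

\begin{theorem}\label{thm:ge}
For all sufficiently large $m$, every row pivoting strategy with window one has growth factor
at least $1.01^m$ on some $m\times m$ orthogonal matrix. For every $b<m$, every strategy with
window $b$ has growth factor at least
\[
   m^{-C}\Big(2+\frac{b}{\log m}\Big)^{cm/b}
\]
on some such matrix.
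\end{theorem}
\begin{proof}
Fix a way of completing each $\bV\in\IR^{m\times k}$ to an orthogonal matrix $\bA$. The first
$k$ pivots of the strategy on $\bA$ then define a $(b,0)$-rule; after a zero pivot we let the
rule add no further indices. If $\eta_j$ is finite, the Schur complement after $j$ steps is the
nonzero part of $\bE\bA$, and has norm $\|\bE\|=\eta_j$. One of its entries therefore has
magnitude at least $\eta_j/m$, while the entries of $\bA$ have magnitude at most one.

For window one, Theorem~\ref{thm:exp} with $k=m-10^6$ gives growth at least $e^{0.0106k}/m$,
which exceeds $1.01^m$ for large $m$. For general $b$, apply Theorem~\ref{thm:trade} with $p=0$
and $k=\lfloor m/C\rfloor$. If $b>k$, the asserted bound is at most one after the constants are
adjusted.
\end{proof}

\section{Conclusions}

Exponential worst case growth belongs to every deterministic method that commits to one index
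for each vector as it arrives. Blocks and extra indices divide the exponent by about $b+p$, up
to the logarithmic factors in Theorem~\ref{thm:trade}. For oversampling alone, in the range of
Theorem~\ref{thm:sharp}, we have found the exact leading exponent and an algorithm that attains
it.

These are worst case results, and the hard matrices are tailored to the rule under attack.
They do not conflict with the small error constants observed in~\cite{SE}. Nor do they apply
to methods that inspect all of $\bA$ before selecting the first index. We have not optimized
the threshold $10^6$. Two gaps remain. For $m=2k$ and $p=0$, we know only that the best base of
growth for a sequential rule lies between $1.01$ and $\sqrt2$. We also do not know which of the
two bounds in Theorem~\ref{thm:trade} is closer to the truth when $1\ll b/(p+1)<\log^2k$.

\begin{thebibliography}{99}\small

\bibitem{Bal} K.~Ball. Cube slicing in $\IR^n$. \emph{Proc. Amer. Math. Soc.}, 97:465--473, 1986.

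\bibitem{BMNP} M.~Barrault, Y.~Maday, N.~C. Nguyen, and A.~T. Patera. An `empirical
interpolation' method: application to efficient reduced-basis discretization of partial
differential equations. \emph{C. R. Math. Acad. Sci. Paris}, 339:667--672, 2004.

\bibitem{CS} S.~Chaturantabut and D.~C. Sorensen. Nonlinear model reduction via discrete
empirical interpolation. \emph{SIAM J. Sci. Comput.}, 32:2737--2764, 2010.

\bibitem{CK} A.~Cortinovis and D.~Kressner. Adaptive randomized pivoting for column subset
selection, DEIM, and low-rank approximation. arXiv:2412.13992, 2024.

\bibitem{DRVW} A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang. Matrix approximation and
projective clustering via volume sampling. \emph{Theory Comput.}, 2:225--247, 2006.

\bibitem{DG} Z.~Drma\v{c} and S.~Gugercin. A new selection operator for the discrete empirical
interpolation method---improved a priori error bound and extensions.
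\emph{SIAM J. Sci. Comput.}, 38:A631--A648, 2016.

\bibitem{GH} P.~Y. Gidisu and M.~E. Hochstenbach. Block discrete empirical interpolation
methods. \emph{J. Comput. Appl. Math.}, 2025.

\bibitem{GTZ} S.~A. Goreinov, E.~E. Tyrtyshnikov, and N.~L. Zamarashkin. A theory of
pseudoskeleton approximations. \emph{Linear Algebra Appl.}, 261:1--21, 1997.

\bibitem{GX} L.~Grigori and Z.~Xue. Incremental column subset selection via conditional
determinantal point processes. arXiv:2609.20556, 2026.

\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{KDGG} A.~Khabou, J.~W. Demmel, L.~Grigori, and M.~Gu. LU factorization with panel rank
revealing pivoting and its communication avoiding version.
\emph{SIAM J. Matrix Anal. Appl.}, 34:1401--1429, 2013.

\bibitem{Lyo} R.~Lyons. Determinantal probability measures.
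\emph{Publ. Math. Inst. Hautes \'Etudes Sci.}, 98:167--212, 2003.

\bibitem{MNPP} Y.~Maday, N.~C. Nguyen, A.~T. Patera, and G.~S.~H. Pau. A general multipurpose
interpolation procedure: the magic points. \emph{Commun. Pure Appl. Anal.}, 8:383--404, 2009.

\bibitem{PDG} B.~Peherstorfer, Z.~Drma\v{c}, and S.~Gugercin. Stability of discrete empirical
interpolation and gappy proper orthogonal decomposition with randomized and deterministic
sampling points. \emph{SIAM J. Sci. Comput.}, 42:A2837--A2864, 2020.

\bibitem{SU} R.~Shah and J.~Urschel. Entry growth in Gaussian elimination.
arXiv:2608.19189, 2026.

\bibitem{SE} D.~C. Sorensen and M.~Embree. A DEIM induced CUR factorization.
\emph{SIAM J. Sci. Comput.}, 38:A1454--A1482, 2016. arXiv:1407.5516.

\bibitem{Szy} D.~B. Szyld. The many proofs of an identity on the norm of oblique projections.
\emph{Numer. Algorithms}, 42:309--323, 2006.

\bibitem{VT} D.~Viswanath and L.~N. Trefethen. Condition numbers of random triangular matrices.
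\emph{SIAM J. Matrix Anal. Appl.}, 19:564--581, 1998.

\bibitem{Wil} J.~H. Wilkinson. Error analysis of direct methods of matrix inversion.
\emph{J. ACM}, 8:281--330, 1961.

\end{thebibliography}
\end{document}
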